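# Almost-Everywhere Optimality Conditions for Concave Maximizations with Arbitrary Cones and Comparable Taylor Remainders

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cone-concave function of finitely many variables, with values in a separable normed space, is maximized with respect to an arbitrary closed pointed convex cone. The function is called balanced if its first-order Taylor remainders from \(x\) to \(x'\) and from \(x'\) to \(x\) are comparable. For a balanced function, the first derivative is shown to decide maximality at Lebesgue almost every point, and almost every maximal point has a strictly positive multiplier. The cone need not have an interior. The same conclusions hold for all analytic or semialgebraic concave functions into finite dimensions. For affinely invariant convex classes of differentiable criteria in two or more variables, ordered by a generating cone with empty interior in a separable Banach space, uniform balance is also necessary. Without it, the Fritz John condition can fail on a set of maximal points that nearly fills a cube.

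**Key Words.** Optimality conditions, maximal points, tangent cones, proper efficiency, Nikodym sets.

## 1. Introduction

In this paper, we study when a derivative can tell maximal points from weak maximal points. Corley (Ref. 1) used tangent cones to obtain necessary conditions and sufficient conditions for maximization with respect to a cone. Even for concave problems, two gaps remain. His necessary conditions detect only weak maximality, and he doubted that tangent cones could do better. His Fritz John theorem also requires a cone with interior, which excludes the natural orders of \(\ell^p\) and \(L^p[0,1]\) for \(p<\infty\). Neither gap can be closed at every point.

Our main result is that both close at almost every point, for every closed pointed convex cone, when the objective is a concave function on \(\mathbb R^n\) with comparable Taylor remainders. This covers all analytic and semialgebraic concave objectives into finite dimensions. The result follows from a measure estimate whose constants involve neither the cone nor the number of criteria. We also prove that the remainder condition is necessary, in a sense concerning classes of criteria that is specified in Section 5. The objectives are single-valued, or set-valued with a concave parametrization.

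Maximal points without strictly positive multipliers are the improper solutions studied by Kuhn and Tucker (Ref. 2), Geoffrion (Ref. 3), and Borwein (Ref. 4). Arrow, Barankin, and Blackwell (Ref. 5) showed that the proper points of a compact convex set are dense among its maximal points; see Ref. 6 for infinite dimensions. Density gives no information about measure. Larman (Ref. 7) proved that the relative boundaries of the proper faces of a convex body in \(\mathbb R^m\) form a set of zero surface measure. This controls improper values, but it is uninformative for problems with fewer than \(m-1\) variables, whose whole range has zero surface measure. The exact multiplier rules of Refs. 8–9 replace the interior of the cone by compactness conditions, and generic conditions such as those of Ref. 10 require a perturbation of the problem. Here the problem is fixed and no compactness condition is placed on the cone.

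## 2. Maximal Points and Derivatives

Throughout, \(Y\) is a separable real normed space with zero \(\theta\), and \(K\subset Y\) is a closed pointed convex cone. Its interior \(K^0\) may be empty. Let
\[
K^+=\{l\in Y^*: l(y)\ge0 \text{ for all } y\in K\}.
\]
Then \(y\in K\) if and only if \(l(y)\ge0\) for all \(l\in K^+\). A functional is *strictly positive* if it is positive on \(K\setminus\{\theta\}\). Lebesgue measure is written \(|\cdot|\).

Let \(A\subset\mathbb R^n\) be open and convex. Let \(F:A\to Y\) be \(K\)-concave, which means that \(lF\) is concave for each \(l\in K^+\). The problem is to
\[
\text{maximize } F(x),\qquad x\in A. \tag{1}
\]
Define the convex set
\[
U(x)=\{x'\in A: F(x')-F(x)\in K\}.
\]
A point \(x_0\) is *maximal* if \(F\) is constant on \(U(x_0)\). It is *weak maximal* if \(F(x)-F(x_0)\notin K^0\) for all \(x\in A\).

For a convex set \(B\) and \(b\in B\), both tangent cones of Ref. 1 equal the closed cone \(T(B,b)\) generated by \(B-b\). The derivative \(D_KF(x_0,y_0)\) is the set-valued function whose graph is the tangent cone at \((x_0,y_0)\) to the graph of \(F-K\). If \(F\) is differentiable at \(x\), concavity gives
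\[
R(x,x'):=F(x)+F'(x)(x'-x)-F(x')\in K. \tag{2}
\]
From (2) and the convergence of difference quotients,
\[
D_KF(x,F(x))(h)=F'(x)h-K. \tag{3}
\]

The following standard lemma restates the sufficient conditions in Theorems 4.2 and 4.3(b) of Ref. 1.

**Lemma 2.1.** Let \(F\) be differentiable at \(x_0\). The following are equivalent, and each implies that \(x_0\) is maximal.

(a) \(K\cap D_KF(x_0,F(x_0))(h)\subset\{\theta\}\) for all \(h\).

(b) \(F'(x_0)h\in K\) only if \(F'(x_0)h=\theta\).

(c) \(lF'(x_0)=0\) for some strictly positive \(l\in K^+\).

**Proof.** By (3) and pointedness, (a) and (b) are equivalent. Condition (c) implies (b). It also makes \(x_0\) a maximizer of the concave function \(lF\), and hence a maximal point.

Assume (b). The open sets \(\{l>0\}\), with \(l\in K^+\) and \(\|l\|\le1\), cover \(K\setminus\{\theta\}\). By separability, countably many \(l_i\) suffice, so \(l_0=\sum2^{-i}l_i\) is strictly positive. The convex cone \(C=\{lF'(x_0):l\in K^+\}\) has dual cone \(\ker F'(x_0)\). Thus the closure of \(C\) is a subspace. Being convex and finite-dimensional, \(C\) equals that subspace. Hence \(-l_0F'(x_0)=lF'(x_0)\) for some \(l\in K^+\), and \(l_0+l\) satisfies (c). \(\square\)

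These conditions are not necessary at every point. For example, let
\[
F(x)=\bigl(-2^{-k}(x-1/k)^2\bigr)_{k\ge1}\in\ell^2,\qquad x\in\mathbb R,
\]
with the natural order. The point \(0\) is maximal. All coordinates of \(F'(0)\) are positive, so no nonzero \(l\in K^+\) annihilates \(F'(0)\).

## 3. Concavity, Balance, Analyticity

Let \(\Omega\subset A\) be convex and \(\Lambda\ge1\). We call \(F\) *\(\Lambda\)-balanced on \(\Omega\)* if it is continuously differentiable near \(\Omega\) and
\[
\Lambda R(x',x)-R(x,x')\in K,\qquad\text{for all } x,x'\in\Omega. \tag{4}
\]
It is *balanced almost everywhere* if almost every point of \(A\) is the center of a ball on which \(F\) is \(\Lambda\)-balanced for some \(\Lambda\). For scalar functions, (4) says that the symmetry coefficient of Ref. 11 is positive. It also occurs in the study of the Monge–Ampère equation (Ref. 12).

Condition (4) is preserved by sums, positive multiples, and affine substitutions. In a sequence space with the natural order, it can be checked one coordinate at a time. For fixed \(p>1\), the function \(-|u|^p\) is balanced on \(\mathbb R\): the ratio of its two remainders is homogeneous of degree zero, continuous off the diagonal, and tends to \(1\) at nonzero points of the diagonal. The function \(-e^u\) is not balanced on \(\mathbb R\), since \(R(u,0)/R(0,u)\to\infty\) as \(u\to\infty\).

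The Noetherian argument in the next proof is a form of Bautin's method; compare Ref. 13.

**Theorem 3.1.** Let \(F\) be \(K\)-concave.

(a) If \(F\) is a polynomial of degree at most \(d\), then it is \(\Lambda\)-balanced on \(A\), with \(\Lambda\) depending only on \(d\).

(b) If \(\dim Y<\infty\) and \(F\) is real analytic on an open subset of full measure in \(A\), then \(F\) is balanced almost everywhere. This applies in particular when \(F\) is semialgebraic.

**Proof.** Let \(F\) be smooth near the segment \([x,x']\). For \(l\in K^+\), put
\[
u(s)=-\frac{d^2}{ds^2}\,lF(x+s(x'-x))\ge0,\qquad 0\le s\le1.
\]
Then
\[
lR(x,x')=\int_0^1(1-s)u\,ds,\qquad lR(x',x)=\int_0^1su\,ds.
\]
Suppose that, for some \(N\) and \(M\) independent of \(l,x,x'\),
\[
|u^{(N+1)}|\le M\sum_{i=0}^N|u^{(i)}|\quad\text{on }[0,1]. \tag{5}
\]
By the Arzelà–Ascoli theorem, the solutions of (5) with \(\max_s\sum_{i\le N}|u^{(i)}(s)|=1\) have compact closure in \(C^N[0,1]\). This closure does not contain zero, so \(\int_0^1s|u|\,ds\) is bounded below on it by some \(1/\Lambda>0\). Since \(\int_0^1(1-s)|u|\,ds\le1\) there, homogeneity gives (4), with \(\Lambda\) depending only on \(N\) and \(M\).

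In case (a), inequality (5) holds with \(N=d\) and \(M=0\).

In case (b), let \(Y=\mathbb R^m\). It suffices to work in an open ball \(B\) on which \(F\) is analytic. The analytic functions on \(B\) form an integral domain; let \(\mathbb F\) be its field of fractions. The expressions
\[
c_i(x,h)=F^{(i+2)}(x)(h,\dots,h),\qquad i\ge0,
\]
belong to the module \(\mathbb F[h_1,\dots,h_n]^m\), which is Noetherian by Hilbert's basis theorem. Hence some \(c_{N+1}\) lies in the submodule generated by \(c_0,\dots,c_N\). Clearing denominators gives
\[
q(x)\,c_{N+1}(x,h)=\sum_{i=0}^Na_i(x,h)\,c_i(x,h). \tag{6}
\]
Here \(q\not\equiv0\) is analytic, and the \(a_i\) are scalar polynomials in \(h\) with analytic coefficients.

The zero set of \(q\) is relatively closed and null. Let \(\Omega\subset B\) be a closed ball missing it. The quotients \(a_i/q\) are bounded for \(x\in\Omega\) and \(\|h\|\le\operatorname{diam}\Omega\). Since
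\[
u^{(i)}(s)=-l\,c_i(x+s(x'-x),\,x'-x),
\]
identity (6) yields (5) for all \(x,x'\in\Omega\) and \(l\in K^+\). \(\square\)

## 4. Optimality Conditions for Problem (1)

We first compare the improvement predicted by the derivative with the improvement actually available. Let \(\Omega\subset A\) be compact and convex with nonempty interior, and let \(l_0\in K^+\). When \(F\) is continuously differentiable near \(\Omega\), define, for \(x\in\Omega\),
\[
\omega(x)=\max\{l_0(F(x')-F(x)): x'\in\Omega\cap U(x)\},
\]
\[
\beta(x)=\max\{l_0F'(x)h: F'(x)h\in K,\ x-h\in\Omega\}.
\]
The first is the value of a familiar efficiency test (Ref. 14). Both functions are upper semicontinuous. The covering step below is modeled on those for Macbeath regions (Ref. 15) and for sections of a convex function (Ref. 16).

**Theorem 4.1.** Let \(F\) be \(K\)-concave and \(\Lambda\)-balanced on \(\Omega\), and put \(\kappa=(28+84\Lambda)^{-n}\). Then, for \(0<\delta\le r\),
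\[
\bigl|\{x\in\Omega:\omega(x)<\delta,\ \beta(x)\ge r\}\bigr|\le2(\delta/r)^{\kappa/2}|\Omega|. \tag{7}
\]

**Proof.** It suffices to bound the measure of a nonempty compact subset \(E\) of the Borel set in (7). Let \(\Psi\) consist of the nonnegative convex functions
\[
\psi=\max_\Omega lF-lF,\qquad l\in l_0+K^+,
\]
on \(\Omega\).

We first show that each \(x\in E\) satisfies \(\psi(x)<\delta\) for some \(\psi\in\Psi\). Take \(\omega(x)<\delta'<\delta\). At each \(x'\in\Omega\), either
\[
l_0(F(x')-F(x))-\delta'<0,
\]
or \(l(F(x')-F(x))<0\) for some \(l\in K^+\). By compactness, there are \(l_1,\dots,l_p\in K^+\) and \(\eta>0\) such that the concave functions
\[
l_0(F-F(x))-\delta',\quad l_1(F-F(x)),\ \dots,\ l_p(F-F(x))
\]
have pointwise minimum at most \(-\eta\) on \(\Omega\). By the theorem of the alternative for concave functions (Ref. 17), some convex combination of them is at most \(-\eta\) on \(\Omega\). Evaluation at \(x\) shows that the first coefficient is positive. Division by this coefficient gives the required \(\psi\).

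Since \(E\) is compact, there is now a finite set \(\Psi_0\subset\Psi\) such that
\[
\mu:=\min_{\psi\in\Psi_0}\psi<\delta\quad\text{on }E.
\]
From here on, \(\psi\) ranges over \(\Psi_0\). No estimate will depend on the size of this set.

We next attach two convex sets to each \(z\in\Omega\) with \(\mu(z)>0\). Put \(c=(4+12\Lambda)^{-1}\) and
\[
Q(z)=\{w\in\Omega:\psi(w)<2\psi(z)\text{ for all }\psi\},\qquad P(z)=z+c(Q(z)-z).
\]
The set \(Q(z)\) is relatively open in \(\Omega\) and contains \(z\). Thus both sets have positive measure, and \(P(z)\subset Q(z)\). We claim that
\[
\psi\ge\tfrac12\psi(z)\quad\text{on }P(z). \tag{8}
\]
Let \(w\in Q(z)\) and \(\varphi(s)=\psi(z+s(w-z))\). Applying (4) between \(s=0\) and \(s=1/2\) gives
\[
\varphi(\tfrac12)-\varphi(0)-\tfrac12\varphi'(0)\le\Lambda\bigl[\varphi(0)-\varphi(\tfrac12)+\tfrac12\varphi'(\tfrac12)\bigr].
\]
Here \(\varphi\ge0\) and \(\frac12\varphi'(\frac12)\le\varphi(1)-\varphi(\frac12)\le2\varphi(0)\). Therefore \(-\varphi'(0)\le(2+6\Lambda)\varphi(0)\). Convexity now gives \(\varphi(c)\ge\varphi(0)/2\), which is (8).

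Suppose that \(P(z)\) and \(P(z')\) share a point \(w\). By (8), \(\psi(z')\le2\psi(w)<4\psi(z)\). Hence every \(w'\in Q(z')\) satisfies \(\psi(w')<8\psi(z)\), and by convexity \(\psi(z+(w'-z)/7)<2\psi(z)\). Thus
\[
P(z)\cap P(z')\ne\emptyset\quad\Longrightarrow\quad Q(z')\subset z+7(Q(z)-z). \tag{9}
\]

We now use the derivative. For each \(x\in E\), choose \(h\) attaining \(\beta(x)\). Each function \(s\mapsto\psi(x-sh)\) is convex on \([0,1]\), with derivative at least \(r\) at \(0\). It is therefore increasing and has value at least \(r\) at \(1\). Let \(N=\lfloor\log_4(r/\delta)\rfloor\). The segment from \(x\) to \(x-h\) contains successive points \(z_0(x),\dots,z_N(x)\) with \(\mu(z_k(x))=4^k\delta\). Put
\[
G_k=\bigcup_{x\in E}Q(z_k(x)).
\]
These sets are relatively open. Since every \(\psi\) increases along the segments,
\[
E\subset G_0\subset G_1\subset\dots\subset G_N\subset\Omega.
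\]

Fix \(1\le k\le N\). On \(G_{k-1}\) we have \(\mu<2\cdot4^{k-1}\delta\). By (8), \(\mu\ge2\cdot4^{k-1}\delta\) on each \(P(z_k(x))\). Hence all the sets \(P(z_k(x))\) lie in \(G_k\setminus G_{k-1}\). Choose a maximal disjoint family \(\{P(z^i)\}\) among them; it is countable. From (9),
\[
|G_k|\le7^n\sum_i|Q(z^i)|=(7/c)^n\sum_i|P(z^i)|\le\kappa^{-1}|G_k\setminus G_{k-1}|.
\]
Thus \(|G_{k-1}|\le(1-\kappa)|G_k|\), and \(|E|\le(1-\kappa)^N|\Omega|\). Since \(N>\log_4(r/\delta)-1\), \(\kappa<1/2\), and \(\ln4<2\), this proves (7). \(\square\)

The estimate determines the tangent cones of the sets \(U(x)\).

**Theorem 4.2.** Let \(F\) be \(K\)-concave and balanced almost everywhere. Then, for almost every \(x_0\in A\),
\[
T(U(x_0),x_0)=\{h:F'(x_0)h\in K\}. \tag{10}
\]

**Proof.** Almost every \(x_0\) is interior to a closed ball \(\Omega\), with rational center and radius, on which \(F\) is balanced. At such a point, the left side of (10) is contained in the right side because \(K\) is closed.

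Suppose that \(F'(x_0)h_0\in K\) but \(h_0\notin T(U(x_0),x_0)\). Choose a rational linear functional \(p\) with \(p(h_0)>0\). Then choose a small simplex with rational vertices that contains \(h_0\), misses \(T(U(x_0),x_0)\), and lies in \(\{p>0\}\). It generates a closed pointed convex cone \(\Gamma\) with
\[
\Gamma\cap(U(x_0)-x_0)=\{0\}.
\]

Apply Theorem 4.1 on \(\Omega\) to the balanced function \(x\mapsto(F(x),x)\), the cone \(K\times\Gamma\), and the functional \(l_0=(0,p)\). For these data, \(\omega(x_0)=0\), while a small positive multiple of \(h_0\) shows that \(\beta(x_0)>0\). Letting \(\delta\to0\) in (7) for \(r=1,1/2,1/3,\dots\) shows that \(\{\omega=0,\ \beta>0\}\) is null. There are only countably many triples \((\Omega,\Gamma,p)\), so (10) fails only on a null set. \(\square\)

Equation (10) says that the constraint \(F(x)\in F(x_0)+K\) satisfies Abadie's qualification (Ref. 18) at almost every \(x_0\), with no Slater point required. The main optimality theorem follows.

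**Theorem 4.3.** Let \(F\) be \(K\)-concave and balanced almost everywhere. In particular, \(F\) may be any analytic or semialgebraic \(K\)-concave function into a finite-dimensional space. Then, for almost every \(x_0\in A\), the following are equivalent.

(a) \(x_0\) is a maximal point for (1).

(b) \(K\cap D_KF(x_0,F(x_0))(h)\subset\{\theta\}\) for all \(h\).

(c) \(lF'(x_0)=0\) for some strictly positive \(l\in K^+\).

**Proof.** Let (10) hold at \(x_0\). If \(x_0\) is maximal, then \(F\) is constant on \(U(x_0)\), so \(F'(x_0)\) vanishes on \(T(U(x_0),x_0)\). By (10), condition (b) of Lemma 2.1 holds. That lemma supplies the remaining implications, and Theorem 3.1 gives the special case. \(\square\)

When \(K^0\ne\emptyset\), weak maximality of \(x_0\) means that the range of \(F'(x_0)\) misses \(K^0\). Under the hypotheses of Theorem 4.3, maximality means almost everywhere that this range misses \(K\setminus\{\theta\}\).

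The exceptional set is null in \(\mathbb R^n\), so Theorem 4.3 has content when the maximal set has positive measure. This happens readily when there are more criteria than variables. For instance, the maximal set for finitely many criteria \(-\|x-a_i\|^2\) is the convex hull of the \(a_i\). No assertion is made about lower-dimensional measures.

Parametrized set-valued objectives and convex constraints can be included as follows.

**Corollary 4.1.** Let \(B\subset\mathbb R^p\times\mathbb R^q\) be convex with nonempty interior. Let \(F:B\to Y\) be \(K\)-concave, and balanced almost everywhere in the interior of \(B\). Put
\[
\Phi(x)=\{F(x,u):(x,u)\in B\}.
\]
For almost every \((x_0,u_0)\in B\), the value \(y_0=F(x_0,u_0)\) is a maximal element of \(\bigcup_x\Phi(x)\) if and only if
\[
K\cap D_K\Phi(x_0,y_0)(h)\subset\{\theta\},\qquad\text{for all }h.
\]

**Proof.** The graph of \(\Phi-K\) is convex, so \(\Phi(x)-y_0\subset D_K\Phi(x_0,y_0)(x-x_0)\). This gives sufficiency. The boundary of \(B\) is null. Hence, at almost every pair for which \(y_0\) is maximal, Theorem 4.3 and concavity give a strictly positive \(l\) with \(lF\le l(y_0)\) on \(B\). Then \(l\le0\) on every \(D_K\Phi(x_0,y_0)(h)\), which gives necessity. \(\square\)

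## 5. Necessity of Balance

A *class of criteria* is a set \(\mathcal C\) of differentiable concave functions \(\mathbb R^n\to\mathbb R\) that contains the affine functions and is closed under sums, positive multiples, and composition with arbitrary affine maps \(\mathbb R^n\to\mathbb R^n\). It is *uniformly balanced* if one \(\Lambda\) serves for all its members on \(\mathbb R^n\). A function \(F\) is *built from \(\mathcal C\)* if
\[
F=\sum_kf_ke_k,\qquad f_k\in\mathcal C,\quad e_k\in K,
\]
where the series and its derivative converge uniformly on bounded sets. Such an \(F\) is \(K\)-concave.

**Theorem 5.1.** Let \(n\ge2\) and \(A=\mathbb R^n\). Let \(Y\) be a separable Banach space with \(K-K=Y\) and \(K^0=\emptyset\), and let \(\mathcal C\) be a class of criteria.

(a) If \(\mathcal C\) is uniformly balanced, then every \(F\) built from \(\mathcal C\) has a strictly positive multiplier at almost every maximal point.

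(b) Otherwise, for each \(\varepsilon>0\), there are an \(F\) built from \(\mathcal C\) and a compact set \(E\subset[0,1]^n\), with \(|E|>1-\varepsilon\), such that every \(x\in E\) is maximal and no nonzero \(l\in K^+\) satisfies \(lF'(x)=0\). If the members of \(\mathcal C\) extend to entire functions, then \(F\) can be taken real analytic.

The proof uses an ordered version of Nikodym's set (Ref. 19). As in Perron's construction (Ref. 20), a first-order change in length is obtained at a second-order cost in area.

Write points of the plane as \((t,v)\), and identify nonvertical lines with affine functions of \(t\). A *wedge* is a closed nondegenerate triangle with a vertical edge, called its base. The opposite vertex is its *tip*, and the lines through the other two edges are its *sides*. The wedge is *forward* if the tip lies to the right of the base, and *backward* otherwise.

Given wedges \(V_1,\dots,V_N\), let \(\mathcal O_j\) be the open convex set of lines passing strictly above \(V_i\) for all \(i<j\) and strictly below \(V_i\) for all \(i>j\). The sequence is a *chain* if both sides of each \(V_j\) lie in \(\mathcal O_j\). Members of a chain are disjoint. Replacing \(V_j\) by a chain contained in \(V_j\), with sides in \(\mathcal O_j\), produces another chain.

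**Lemma 5.1.** Let \(W\) be a wedge, let \(\mathcal O\) be an open convex set of lines containing its sides, and let \(\varepsilon>0\). Then \(W\) contains a chain of forward wedges, each of diameter less than \(\varepsilon\) and with sides in \(\mathcal O\), whose total area exceeds \(|W|-\varepsilon\).

**Proof.** We may assume that \(\mathcal O\) is bounded. Fix \(0<\tau<1\). We first describe how to subdivide a member \(V=V_j\) of a chain with sides in \(\mathcal O\).

Cut off the tip of \(V\) by a vertical segment, at a distance from the tip equal to \(\tau\) times the horizontal width. Parametrize this cut and the base affinely by \([0,1]\), from bottom to top. For a large integer \(p\) and \(i=1,\dots,p\), let \(J_i\) be the closed interval of length \((1-\tau^2)/p\) centered in \([(i-1)/p,i/p]\). For each \(i\) in turn, list two wedges:

- the wedge with base \(J_i\) on the old base and tip \((i-1)/p\) on the cut;
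- the wedge with base \(J_i\) on the cut and tip \(i/p\) on the old base.

These \(2p\) wedges are strictly ordered on both vertical segments, so they form a chain. Each new side joins parameters differing by at most \(1/p\). A line joining equal parameters is a convex combination of the sides of \(V\). Hence all new sides lie in \(\mathcal O\cap\mathcal O_j\) when \(p\) is large.

The new wedges have \(1-\tau\) times the old width. Those oriented like \(V\) have total area \((1-\tau^2)(1-\tau)|V|\), and the others have \(\tau\) times that area. The sum is \((1-\tau^2)^2|V|\).

Starting from \(W\), perform \(k\) rounds in which all wedges are subdivided, one at a time. Then perform \(k\) rounds in which only backward wedges are subdivided. The remaining backward wedges have total area at most \((1-\tau)^k|W|\); discard them. What is left is a chain of forward wedges with total area at least
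\[
\bigl[1-4k\tau^2-(1-\tau)^k\bigr]|W|.
\]
Their slopes are bounded, and their widths are at most \((1-\tau)^k\) times that of \(W\). Take \(\tau=k^{-2/3}\) with \(k\) large. \(\square\)

**Lemma 5.2.** Let \(n\ge2\), let \(\mathcal C\) be a class of criteria that is not uniformly balanced, and let \(\varepsilon>0\). There are a compact set \(E\subset[0,1]^2\) with \(|E|>1-\varepsilon\), and a countable family \(\mathcal F\subset\mathcal C\) of functions of the first two variables, such that each \(x\in E\) has the following properties.

(a) For some \(h\), \(f'(x)h>0\) for all \(f\in\mathcal F\).

(b) If \(x'\in\mathbb R^2\) and \(f(x')\ge f(x)\) for all \(f\in\mathcal F\), then \(x'=x\).

**Proof.** We first construct \(E\). For a forward wedge \(V\), let \(I(V)=[b,a]\), where \(a\) is the slope of the lower side and \(b<a\) that of the upper side. Let the chain \(\mathcal V_0\) consist of the single wedge with vertices \((0,-1)\), \((0,2)\), \((3/2,1/2)\). This wedge contains \([0,1]^2\) and has slope interval \([-1,1]\).

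Given \(\mathcal V_{k-1}\), treat its members \(V\) in turn. Shorten the base of \(V\) slightly at both ends, and contract the result slightly about an interior point. This gives a wedge \(W\subset\operatorname{int}V\) of nearly the same area. Its sides lie in the set \(\mathcal O_j\) associated with \(V\) and have slopes in \(\operatorname{int}I(V)\). Apply Lemma 5.1 to \(W\), taking for \(\mathcal O\) the lines with these two properties, and substitute the resulting chain for \(V\). In this way we obtain a chain \(\mathcal V_k\) of forward wedges of diameter less than \(1/k\), with a loss of area less than \(2^{-k}\varepsilon\).

Let \(E\) consist of the points of \([0,1]^2\) that lie in a member of every \(\mathcal V_k\). Then \(E\) is compact and \(|E|>1-\varepsilon\). The slope intervals of the wedges containing \(x\in E\) are nested. Choose \(s(x)\) in their intersection, and put \(h(x)=(1,s(x))\).

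We next construct two criteria for each \(k\ge1\). Write \(\mathcal V_k=(V_1,\dots,V_N)\) and \(I(V_d)=[b_d,a_d]\). Let \(L_{2d-1}\) and \(L_{2d}\) be the lower and upper sides of \(V_d\). A point of \(E\cap V_d\) lies strictly above \(L_j\) for \(j\le2d-1\) and strictly below \(L_j\) for \(j\ge2d\). By the construction of \(\mathcal V_{k+1}\), there are \(0<\sigma<1<\rho\) such that
\[
\sigma\le|v-L_j(t)|\le\rho,\qquad b_d+\sigma\le s(x)\le a_d-\sigma,\qquad \sigma<(a_d-b_d)/k, \tag{11}
\]
for all \(j\), all \(d\), and all \(x=(t,v)\in E\cap V_d\).

For every \(M\), there is a differentiable convex function \(\varphi\ge0\) on \(\mathbb R\) such that
\[
0\le\varphi\le1\ \text{ and }\ 0\le\varphi'\le1\ \text{ on }[-\rho,-\sigma],\qquad \varphi'\ge M\ \text{ on }[0,\infty), \tag{12}
\]
and such that \(-\varphi\circ\ell\in\mathcal C\) for every real affine function \(\ell\). To see this, choose a member of \(\mathcal C\) and points \(w,w'\) for which its remainder satisfies \(R(w',w)>\Lambda R(w,w')\). Here \(R(w,w')>0\), since otherwise the function is affine on \([w,w']\) and both remainders vanish. The convex function
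\[
\varphi_0(u)=R(w,w+u(w'-w))/R(w,w')
\]
is nonnegative, with \(\varphi_0(0)=0\), \(\varphi_0(1)=1\), and \(\varphi_0'(1)>\Lambda\). For large \(\Lambda\), the function \(\varphi(u)=\sigma\varphi_0(1+u/\rho)\) satisfies (12).

Choose such functions \(\varphi_1,\dots,\varphi_{2N}\) successively, with constants \(M_j\) satisfying
\[
\sigma M_j>4N+2\sum_{i<j}\max_{[-\rho,\rho]}(\varphi_i+|\varphi_i'|), \tag{13}
\]
and put
\[
g_k(t,v)=\sum_{j=1}^{2N}\varphi_j(v-L_j(t)).
\]
Let \(x\in E\cap V_d\). By (11) and (12), the term \(j=2d-1\) contributes at most \(-\sigma M_{2d-1}\) to \(g_k'(x)h(x)\). All slopes lie in \([-1,1]\), so each later term contributes at most \(2\), and each earlier term at most \(2\max_{[-\rho,\rho]}|\varphi_i'|\). Thus (13) gives
\[
g_k'(x)h(x)<0.
\]
In the same way, (12) and (13) give \(g_k(x)<\sigma M_{2d}\). On the other hand, \(g_k(t',v')\ge\sigma M_{2d}\) whenever \(v'\ge L_{2d}(t')+\sigma\).

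Reverse the order of the lines and use \(L_j(t)-v\) in place of \(v-L_j(t)\). The same construction gives \(\tilde g_k\) such that \(\tilde g_k'(x)h(x)<0\), and such that \(\tilde g_k(t',v')>\tilde g_k(x)\) whenever \(v'\le L_{2d-1}(t')-\sigma\).

Let \(\mathcal F\) consist of the function \(t\) and all the functions \(-g_k\) and \(-\tilde g_k\). Then (a) holds. To prove (b), let \(x'=(t',v')\) satisfy its hypothesis. At each stage \(k\),
\[
L_{2d-1}(t')-\sigma<v'<L_{2d}(t')+\sigma. \tag{14}
\]
If \(t_*\) is the abscissa of the tip of \(V_d\), then (14) gives \((a_d-b_d)(t'-t_*)<2\sigma\). Hence, by (11),
\[
t'<t_*+2/k<t+3/k. \tag{15}
\]
Since also \(t'\ge t\), letting \(k\to\infty\) gives \(t'=t\). Now (14) gives \(|v'-v|<3/k\) for every \(k\), so \(x'=x\). \(\square\)

**Proof of Theorem 5.1.** In case (a), \(F\) satisfies (4) on \(\mathbb R^n\) because \(K\) is closed. Theorem 4.3 therefore applies.

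For (b), we first choose the vectors \(e_k\). Let \(e_1=\sum2^{-i}y_i\), where \((y_i)\) is dense in the intersection of \(K\) with the unit ball. Since \(K-K=Y\), every nonzero \(l\in K^+\) satisfies \(l(e_1)>0\).

For \(k\ge2\), we choose \(e_k\in K\) and \(\xi_k\in K^+\) inductively. Put \(u=e_1+\dots+e_{k-1}\). There is an \(e\in K\) such that \(pu-e\notin K\) for all \(p>0\). Otherwise, the closed sets \(pu-K\), \(p=1,2,\dots\), would cover \(K-K=Y\), and Baire's theorem would give \(K^0\ne\emptyset\). Let \(e_k\) be a positive multiple of \(e\) so small that
\[
\|e_k\|\le2^{-k},\qquad \xi_j(e_k)\le2^{-k}\quad(2\le j<k).
\]
Since \(ku-e_k\notin K\), there is a \(\xi_k\in K^+\) with \(\xi_k(e_k)=1\) and \(\xi_k(u)<1/k\). The completed sequences satisfy
\[
\xi_k(e_k)=1,\qquad\sum_{j\ne k}\xi_k(e_j)\le1/k+2^{-k}. \tag{16}
\]

Take \(\mathcal F\) and \(E\) from Lemma 5.2, and replace \(E\) by \(E\times[0,1]^{n-2}\). Multiply the \(i\)th member of \(\mathcal F\) by a positive constant so that it and its gradient are bounded by \(1\) on the ball of radius \(i\). In the entire case, use the ball in \(\mathbb C^n\). The family and its gradients are then uniformly bounded on each bounded set. List the family as \(f_1,f_2,\dots\), with every member repeated infinitely often, and put
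\[
F=\sum_kf_ke_k.
\]
This function is built from \(\mathcal C\), and it is analytic in the entire case.

Let \(x\in E\), and suppose that \(F(x')-F(x)\in K\). The numbers \(\Delta_j=f_j(x')-f_j(x)\) are bounded in absolute value by some \(C\). By (16),
\[
0\le\xi_k(F(x')-F(x))\le\Delta_k+C(1/k+2^{-k}).
\]
Letting \(k\to\infty\) through the repetitions of a given \(f\in\mathcal F\) yields \(f(x')\ge f(x)\). By Lemma 5.2(b), \(x'\) and \(x\) have the same first two coordinates. Thus \(F(x')=F(x)\), and \(x\) is maximal.

Finally, take \(h\) from Lemma 5.2(a). Every nonzero \(l\in K^+\) satisfies
\[
lF'(x)h\ge l(e_1)\,f_1'(x)h>0. \qquad\square
\]

Two consequences delimit the results of Section 4. Let \(\mathcal C\) consist of the functions \(\ell_0-\sum_{i=1}^pe^{\ell_i}\), where \(p\ge0\) and the \(\ell_i\) are affine. This class is not uniformly balanced.

First, Theorem 5.1(b) shows that the analytic case of Theorem 4.3 does not extend to infinite-dimensional \(Y\). It also shows that, among closed pointed generating cones in separable Banach spaces, the hypothesis \(K^0\ne\emptyset\) in Corley's Fritz John theorem cannot be dropped for a single cone. This remains so even if the conclusion is required only for analytic concave problems in two variables, and only at almost every maximal point.

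Second, consider the three criteria \((t,-g_k,-\tilde g_k)\) on \(\Omega=[-1,2]^2\), with the usual order of \(\mathbb R^3\) and with \(l_0\) the first coordinate. On the set \(E\) of Lemma 5.2 we have \(\beta\ge1\), while \(\omega\le3/k\) by (15). Thus, although estimate (7) is independent of the cone and of the number of criteria, its dependence on \(\Lambda\) cannot be removed even for three analytic criteria.
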